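\documentclass[11pt]{article}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\bq{\mathbf q}

\title{Large Shadows and Long Monotone Paths of Polyhedra with $0,1$-Constraint Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polyhedron $\{x\in\RR^d:Ax\le b\}$ with a $0,1$-matrix $A$ and a real vector $b$ has at most $d!$ vertices. For every fixed $s\ge2$ we construct such polyhedra with a real linear projection to $\RR^s$ that has at least $(d!)^{(s+2)/(s+4)-o(1)}$ vertices. In the plane this is $(d!)^{2/3-o(1)}$. We also construct such polyhedra with a monotone path through $(d!)^{1-o(1)}$ vertices. For matrices with at most $m$ rows, we determine up to a factor $(\log d)^{O(d)}$ the longest monotone path when $2d\le m\le 2^d$, and the largest projection to $\RR^s$ when $2d\le m\le 2^{d^{s/(s+4)}}$.
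\end{abstract}

\section{Introduction}

For $A\in\{0,1\}^{m\times d}$ and $b\in\RR^m$, write $P(A,b)=\{x\in\RR^d:Ax\le b\}$. We consider only polyhedra that have a vertex. Elbassioni, Lotker and Seidel \cite{ELS} proved that $P(A,b)$ has at most $d!$ vertices, and that the sum of the permutahedron and the negative orthant attains this bound.

We ask how many of these vertices can be met in linear programming. A {\it monotone path} is a path in the graph of $P$ along which some linear function strictly increases, as in a run of the simplex method. An {\it $s$-shadow} of $P$ is its image under a linear map to $\RR^s$. The vertices of a shadow describe the optima of a linear program whose objective depends on $s-1$ parameters, and the parametric simplex method \cite{GS} walks along a $2$-shadow. The linear functions and maps may have arbitrary real coefficients.

In both respects the extremal example of \cite{ELS} is easy. Its monotone paths have at most $\binom d2$ edges. Since it has $O(d^2)$ edge directions, its $s$-shadows have $O(d^{2s-2})$ vertices \cite{OR}. We show that other $0,1$-matrices behave very differently. Throughout, logarithms are to base $2$, and
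$$
\Phi(d,m)=\min\{m/d,\ d\log m\}^{d/2}.
$$

\begin{theorem}\label{t-shadow}
For every integer $s\ge2$ there is a constant $C$ such that the following holds. If $d$ is large enough and $2d\le m\le 2^{d^{s/(s+4)}}$, then some polyhedron $P(A,b)\subseteq\RR^d$, where $A$ is a $0,1$-matrix with at most $m$ rows, has an $s$-shadow with at least $\Phi(d,m)/(\log d)^{Cd}$ vertices.
\end{theorem}

\begin{theorem}\label{t-path}
There is a constant $C$ such that the following holds. If $d$ is large enough and $2d\le m\le 2^d$, then some polyhedron $P(A,b)\subseteq\RR^d$, where $A$ is a $0,1$-matrix with at most $m$ rows, has a monotone path with at least $\Phi(d,m)/(\log d)^{Cd}$ vertices.
\end{theorem}

Both theorems are tight up to the factor $(\log d)^{O(d)}$, because the whole polyhedron has at most $2^{O(d)}\Phi(d,m)$ vertices (Observation \ref{o-upper}).

With only $d^2$ constraints, Theorem \ref{t-shadow} gives a $2$-shadow with $(d!)^{1/2-o(1)}$ vertices. With the largest permitted $m$, it gives an $s$-shadow with
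$$
(d!)^{\frac{s+2}{s+4}-o(1)}
$$
vertices. Thus the parametric simplex method can need $(d!)^{2/3-o(1)}$ pivots on a $0,1$-matrix, and for each fixed $\varepsilon>0$ a shadow of dimension $O(1/\varepsilon)$ can have $(d!)^{1-\varepsilon}$ vertices. Theorem \ref{t-path} with $m=2^d$ gives a monotone path with $(d!)^{1-o(1)}$ vertices. We do not determine the largest $s$-shadow for fixed $s$ and unrestricted $m$. For $s=2$, the exponent of $d!$ remains between $2/3$ and $1$.

Exponentially long paths and exponentially large shadows go back to Klee and Minty \cite{KM} and Murty \cite{Mu}; see \cite{GHOT,B} for more recent constructions. Amenta and Ziegler \cite{AZ} obtained $2$-shadows with $\Theta(m^{\lfloor d/2\rfloor})$ vertices for fixed $d$, using unrestricted coefficients. For entries $0,\pm1$, network flow problems give exponential lower bounds \cite{Za,C}. We know of no earlier lower bound that is superexponential in $d$, for paths or for shadows of fixed dimension, when the entries are bounded integers. Polytopes with $0,1$ {\it vertices} form a different class. They can have exponentially large shadows \cite{KRSZ} and almost factorially many facets \cite{CF}, but at most $2^d$ vertices.

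Section \ref{s2} contains the upper bound and two tools. Theorems \ref{t-shadow} and \ref{t-path} are proved in Sections \ref{s3} and \ref{s4}.

\section{Preliminaries}\label{s2}

We assume that $d$ is large, and put $L=\lceil\log d\rceil$. Implied constants may depend on $s$. We write $[n]=\{1,\ldots,n\}$ and $x(S)=\sum_{e\in S}x_e$.

The first observation combines the argument of \cite{ELS} with a standard volume estimate (see \cite{CP} for a sharper one). It also bounds every shadow, since each vertex of a shadow is the image of a vertex.

\begin{observation}\label{o-upper}
If $m\ge 2d$ and the $0,1$-matrix $A$ has at most $m$ rows, then $P(A,b)$ has at most $2^{O(d)}\Phi(d,m)$ vertices.
\end{observation}

\begin{proof}
One more inequality makes $P(A,b)$ bounded without cutting off a vertex. Hence the Upper Bound Theorem \cite{Mc} gives at most $2\binom{m+1}{\lfloor d/2\rfloor}\le 2^{O(d)}(m/d)^{d/2}$ vertices.

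Next, let $Z$ be the convex hull of the origin and the rows of $A$. At each vertex choose $d$ independent tight rows. Together with the origin they span a simplex in $Z$ of volume at least $1/d!$. These simplices lie in different normal cones, so there are at most $d!\Vol Z$ vertices. Urysohn's inequality \cite{Sch} states that
$$
\left(\frac{\Vol Z}{\Vol D}\right)^{1/d}\le\frac{\mathbb E\max_{z\in Z}z^T\xi}{\mathbb E\|\xi\|},
$$
where $D$ is the unit ball and $\xi$ is a standard Gaussian vector. The rows have length at most $\sqrt d$, so the right side is $O(\sqrt{\log m})$. Since $\Vol D\le 2^{O(d)}d^{-d/2}$, we get at most $2^{O(d)}(d\log m)^{d/2}$ vertices.
\end{proof}

Let $Q$ be a polyhedron, let $\theta$ be a linear map to $\RR^p$, and let $c_1,c_2,\ldots$ be a finite list of linear {\it objectives}. We call $\bq\in Q$ a {\it top point} if it is the unique lexicographic maximizer of $(c_1,c_2,\ldots)$ on its fiber $\{x\in Q:\theta(x)=\theta(\bq)\}$. A {\it top vertex} is a top point that is a vertex of $Q$.

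\begin{observation}\label{o-top}
Suppose that $Q$ has $N\ge1$ top vertices and is a face of a polyhedron $P$. Then, for every $s\ge p+1$, $P$ has an $s$-shadow with at least $N$ vertices. If $p=1$, then $P$ also has a monotone path with at least $N$ vertices.
\end{observation}

\begin{proof}
Put a linear function that defines the face $Q$ at the head of the list of objectives. The $N$ vertices are then top vertices of $P$. For small $\varepsilon>0$, each of them is the unique maximizer of $c=\sum_i\varepsilon^ic_i$ on its fiber. Let $\pi=(\theta,c)$.

At a top vertex $\bq$, every convex combination of the edge directions is a nonzero feasible direction. The images of these combinations under $\pi$ therefore form a compact convex set that misses the ray $\{0\}\times[0,\infty)$. By strict separation, some linear function $\eta$ is negative on this set and nonnegative on the ray. After a small perturbation, its last coefficient is positive. Thus $\bq$ is the unique maximizer of $\eta\circ\pi$ on $P$. It follows that the top vertices are mapped to distinct vertices of $\pi(P)$, all on its upper boundary. They are still mapped to distinct vertices if we append coordinates to $\pi$.

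If $p=1$, perturb $\theta$ slightly so that it is not constant on any edge of $P$. The unique maximizers persist. Now each vertex of $\pi(P)$ has a single preimage in $P$. Each bounded edge of the upper boundary is the image of a face, and in this face a $\theta$-increasing path joins the preimages of the two ends. Concatenate these paths.
\end{proof}

The next lemma lets us work with large integer coefficients at the cost of few extra dimensions. Its proof uses the disjoint recovery sets of codes built from finite geometries \cite{FVY}. The general idea of encoding large numbers in $0,1$-matrices is familiar from coin weighing \cite{Li,AV}.

Call a system of linear inequalities {\it $(r,K)$-banded} if the coefficients of its variables are integers of absolute value at most $K$, and its variables form a sequence of blocks of size at most $r$ such that each inequality involves at most two consecutive blocks. Such a system in $n$ variables has at most $n(2K+1)^{2r}$ different left sides, and we need only one inequality for each.

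\begin{lemma}\label{l-sim}
Let $Q\subseteq\RR^n$ be given by an $(r,K)$-banded system of $m'$ inequalities, where
$$
n\le d-d/L\qquad\text{and}\qquad rK^2\le d/(50L^2).
$$
Then $Q$ is linearly isomorphic to a face of a polyhedron $P(A,b)\subseteq\RR^d$, where $A$ is a $0,1$-matrix with at most $m'+d$ rows.
\end{lemma}

\begin{proof}
Sort the variables into at most $2r$ classes, by their position in their block and the parity of the block. Each inequality contains at most one variable of each class.

Consider a class with $n'$ variables. Choose a prime $q$ between $\max\{K,\sqrt{n'}\}$ and twice that number, and place the variables at distinct points of $\mathbb F_q^2$. Fix $K$ slopes. For each of the $Kq$ lines $\ell$ with these slopes, add a variable $\xi_\ell$ and the equation $\xi_\ell+x(\ell)=0$, where $x(\ell)$ is the sum of the variables on $\ell$. Add one more variable, and the equation saying that all old and new variables of the class sum to zero.

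Let $x_e$ be an old variable of the class and let $1\le k\le K$. Take $k$ of our lines through its point. They are otherwise disjoint. Hence the set consisting of their variables $\xi_\ell$ and of the other old variables on them has sum $-kx_e$. The complement of this set in the enlarged class has sum $kx_e$. Substituting these sums for the terms of each inequality makes all its coefficients $0$ or $1$.

By the Cauchy--Schwarz inequality, the number of new variables is at most
$$
\sum\bigl(2K^2+2K\sqrt{n'}+1\bigr)\le 6rK^2+2K\sqrt{2rn}\le d/L .
$$
Add further variables, each with an equation setting it to zero, until there are $d$. Finally, replace ``$=0$'' by ``$\le0$'' in all the equations. The face on which these $d-n$ inequalities are tight is the graph of a linear map over $Q$.
\end{proof}

\section{Proof of Theorem \ref{t-shadow}}\label{s3}

We compose many small linear programs, each of which folds its input many times onto a neighborhood of zero. Repeated folding at separated scales is in the tradition of \cite{KM,Za,AZ}. Plain folds, combined with Lemma \ref{l-sim}, give a factor of about $\sqrt d$ per variable. To go further, we let the input also choose {\it which} variables each fold uses.

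\paragraph{Stages.}
A {\it stage} is a system of linear inequalities in three groups of variables: an {\it input} $\theta\in\RR^p$, a possibly empty {\it pool} $x_1,\ldots,x_n$, and {\it private} variables $z,v,u_1,\ldots,u_p$, where $z$ may be absent. Its objectives are $z$ and then $v+u_1+\cdots+u_p$. Its {\it output} is
$$
y=(u_1-v,\,u_2,\ldots,u_p).
$$
A {\it branch} is a feasible point with output $0$ and the following properties.
\begin{enumerate}
\item[(a)] Each pool variable is either positive, in which case we call it {\it selected}, or is zero and occurs in no tight inequality.
\item[(b)] In the space of the input, private and selected variables, the tight inequalities, read as equations, define an affine space $E$ which the output maps bijectively onto $\RR^p$.
\item[(c)] In the same space, every point of $E$ is a top point of the polyhedron defined by the tight inequalities alone.
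\end{enumerate}

Here is the simplest example. Let $p=1$, $\rho>0$ and $\lambda_1<\cdots<\lambda_M$. The {\it plain stage} has no pool and no variable $z$, and consists of
\begin{equation}\label{e-plain}
u_1+\lambda_l\theta\le\rho\lambda_l^2\quad(l\text{ odd}),\qquad
v+\lambda_l\theta\le\rho\lambda_l^2\quad(l\text{ even}).
\end{equation}
For $l<M$, consider the point
\begin{equation}\label{e-point}
\theta=\rho(\lambda_l+\lambda_{l+1}),\qquad u_1=v=-\rho\lambda_l\lambda_{l+1}.
\end{equation}
The slack of the $k$th inequality is $\rho(\lambda_k-\lambda_l)(\lambda_k-\lambda_{l+1})$. So the point is feasible, and exactly the inequalities $l$ and $l+1$ are tight. One of them bounds $u_1$, the other bounds $v$, and their slopes differ. Hence the plain stage has $M-1$ branches.

The following lemma is the main step.

\begin{lemma}\label{l-stage}
Let $p,R,n$ be positive integers with $L\le n\le R^{p+1}$, and let $B\ge140pLR^2$ be a prime. There is a stage with a pool of $n$ variables, and with integer coefficients of absolute value at most $(L+1)B$, that has $\binom nL(B^L-1)$ branches, each selecting $L$ variables.
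\end{lemma}

\begin{proof}
For $e\in[n]$ choose distinct pairs $(\kappa_e,\mu_e)\in[R^2]\times[R]^{p-1}$ with $\kappa_1\le\cdots\le\kappa_n$, and define vectors in $\ZZ^p$ by
$$
t_e=(\kappa_e+\|\mu_e\|^2,\ \mu_e),\qquad \nu_e=(-3,\ 6\mu_e).
$$
Then $|\nu_e^Tt_{e'}|\le9pR^2$ for all $e,e'$, and
\begin{equation}\label{e-peel}
\nu_e^T(t_{e'}-t_e)=-3(\kappa_{e'}-\kappa_e)-3\|\mu_{e'}-\mu_e\|^2\le-3\qquad\text{for }e<e'.
\end{equation}
Put $\tau=11pR^2$ and $W=(L+1)\tau+1$. Note that $B>6W$.

For each $U=\{e_1<\cdots<e_L\}\subseteq[n]$, let $Y_k=z+x_{e_1}+\cdots+x_{e_k}$ for $0\le k\le L$. The {\it forms of $U$} are
\begin{align*}
f_k&=BY_{k-1}-Y_k+t_{e_k}^T\theta &&(1\le k\le L),\\
\phi_\alpha&=\sum_{k=0}^{L-1}\alpha_kY_k+BY_L+W\theta_1 &&(\alpha\in\{0,\ldots,B-1\}^L),\\
\psi_j&=\phi_0-\theta_j &&(2\le j\le p).
\end{align*}
Their coefficients are integers of absolute value at most $(L+1)B$.

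\medskip\noindent{\it Base points.}
For $i\in[L]$, let $\omega_i^U$ be the vector in $(\theta,z,x)$-space with $\theta=\nu_{e_i}$, with $x_{e_i}=1$, with $x_e=0$ for $e\notin\{e_1,\ldots,e_i\}$, and with
$$
f_1=\cdots=f_{i-1}=0,\qquad f_i=1.
$$
These equations say that
\begin{equation}\label{e-omega}
(B-1)Y_{i-1}=2-\nu_{e_i}^Tt_{e_i},\qquad BY_{k-1}=Y_k-\nu_{e_i}^Tt_{e_k}\quad(1\le k<i).
\end{equation}
So $\omega_i^U$ is well defined and depends only on $e_1,\ldots,e_i$. By downward induction on $k$,
\begin{equation}\label{e-small}
|Y_k(\omega_i^U)|\le\tau/(B-1)\qquad(0\le k<i).
\end{equation}
For a small $\delta>0$, put
$$
\bq^U=\sum_{i=1}^L\delta^{e_i}\omega_i^U .
$$
At $\bq^U$ the pool variables in $U$ are positive and the others are zero.

Let $f$ be a form of $U$, and let $U'\ne U$ be another $L$-set. Suppose first that $f=f_k$ and that $U$ and $U'$ have the same first $k$ elements. Then $f$ is also the $k$th form of $U'$. It vanishes on $\omega_i^U$ and $\omega_i^{U'}$ for $i>k$, so $f(\bq^{U'})=f(\bq^U)$. We claim that in every other case
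\begin{equation}\label{e-strict}
f(\bq^{U'})<f(\bq^U).
\end{equation}

Let $e$ be the least element that lies in exactly one of $U,U'$. Say it is the $i$th element of that set, and let $\omega$ be the $i$th vector of that set. Put $\iota=1$ if $e\in U$, and $\iota=0$ otherwise. Then
$$
\bq^U-\bq^{U'}=(2\iota-1)\delta^e\omega+O(\delta^{e+1})\qquad\text{as }\delta\to0 .
$$
It therefore suffices to show that $f(\omega)>0$ if $\iota=1$, and $f(\omega)<0$ if $\iota=0$. The two sets share $Y_0,\ldots,Y_{i-1}$. For $k\ge i$, the sum $Y_k$ belonging to $U$ satisfies $Y_k(\omega)=Y_{i-1}(\omega)+\iota$.

Let $f=f_k$, where now $k\ge i$. If $k=i$ and $\iota=1$, then $f(\omega)=1$. Otherwise $e_k>e$, and (\ref{e-omega}) gives
$$
f(\omega)=(B-1)\iota+2+\nu_e^T(t_{e_k}-t_e).
$$
For $\iota=0$ this is negative by (\ref{e-peel}). For $\iota=1$ it is at least $B+1-18pR^2>0$.

Let $f$ be one of the $\phi_\alpha$ or $\psi_j$. By (\ref{e-small}), $f(\omega)=\iota B'-3W+\Delta$, where $B'\ge B$ and
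$$
|\Delta|\le(L+1)\frac{B\tau}{B-1}+6R\le(2L+3)\tau<3W.
$$
So $f(\omega)<0$ for $\iota=0$, and $f(\omega)>B-6W>0$ for $\iota=1$. This proves (\ref{e-strict}) for all small $\delta$, and we fix such a $\delta$.

\medskip\noindent{\it The inequalities.}
For every $U$ we include
\begin{equation}\label{e-chain}
f_k\le f_k(\bq^U)\quad(1\le k\le L),\qquad\phi_0\le\phi_0(\bq^U).
\end{equation}
For fixed $\theta$, these inequalities bound $Y_L,Y_{L-1},\ldots,Y_0=z$ from above in turn, and each bound after the first increases strictly with the preceding sum. So $z$ is maximal subject to (\ref{e-chain}) exactly when all of (\ref{e-chain}) are tight. This determines $z,x_{e_1},\ldots,x_{e_L}$ as affine functions of $\theta$. Let $E_U$ be the resulting affine space through $\bq^U$, with the other pool variables zero.

On $E_U$, the derivatives with respect to $\theta_1$ satisfy $Y_L'=-W/B$ and $BY_{k-1}'-Y_k'\in\ZZ$. Since $B$ is prime and $0<W<B$, the number $Y_k'$ has denominator exactly $B^{L+1-k}$. Hence the $B^L$ derivatives $\phi_\alpha'=\sum_{k<L}\alpha_kY_k'$ are distinct. Indeed, in the difference of two of them, the first nonzero term has a larger denominator than all the others. List these derivatives as $\lambda_1<\cdots<\lambda_{B^L}$, and let $\phi^{(l)}$ be the form with derivative $\lambda_l$. For a small $\rho>0$, and again for every $U$, we include
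\begin{equation}\label{e-fine}
\begin{aligned}
u_1+\phi^{(l)}&\le\phi^{(l)}(\bq^U)+\rho\lambda_l^2&&(l\text{ odd}),\\
v+\phi^{(l)}&\le\phi^{(l)}(\bq^U)+\rho\lambda_l^2&&(l\text{ even}),\\
u_j+\psi_j&\le\psi_j(\bq^U)&&(2\le j\le p).
\end{aligned}
\end{equation}
This completes the stage.

\medskip\noindent{\it The branches.}
Fix $U$ and $l<B^L$. Starting from $\bq^U$, move within $E_U$ so that $\theta_1$ changes by $\rho(\lambda_l+\lambda_{l+1})$ and the other coordinates of $\theta$ stay fixed. Put $u_1=v=-\rho\lambda_l\lambda_{l+1}$ and $u_2=\cdots=u_p=0$.

As in (\ref{e-point}), this point satisfies all inequalities of $U$. The tight ones are (\ref{e-chain}), those for $u_2,\ldots,u_p$, and those for $\phi^{(l)}$ and $\phi^{(l+1)}$. By (\ref{e-strict}), for small $\rho$ every inequality of another set either is strict here or coincides with one of the inequalities (\ref{e-chain}) of $U$. This gives feasibility and (a).

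The tight equations determine all private and selected variables as affine functions of $\theta$. The Jacobian of $y$ with respect to $\theta$ is triangular, with diagonal $\pm(\lambda_{l+1}-\lambda_l),1,\ldots,1$. This gives (b). Finally, maximizing $z$ forces equality in (\ref{e-chain}), after which each of $v,u_1,\ldots,u_p$ has exactly one upper bound among the tight inequalities. This gives (c). Different pairs $(U,l)$ give different points.
\end{proof}

\paragraph{Composing the stages.}
We line up stages $1,\ldots,H$, which are either all plain or all taken from Lemma \ref{l-stage}. Each has its own private variables. The input of the first stage is a vector $\theta$ of $p$ new variables. For the input of each later stage we substitute the output of the preceding one. The right sides of stage $h$ are multiplied by $\varepsilon^h$, for a small $\varepsilon>0$.

A plain stage forms a block by itself. Stages from Lemma \ref{l-stage} are grouped into blocks of $g$ consecutive stages, which share one pool of $gL\le R^{p+1}$ variables, as follows. Suppose that stage $h$ has $i$ predecessors in its block. We use the stage of Lemma \ref{l-stage} with $n=(g-i)L$, and add a variable $\gamma_h$. For {\it every} set $S$ of $iL$ variables of the shared pool, we take a copy of this stage whose pool is the complement of $S$, in its natural order. All these copies have the same input and private variables. We include
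\begin{equation}\label{e-share}
x(S)-\gamma_h\le0,\qquad f+K\bigl(x(S)-\gamma_h\bigr)\le\varepsilon^h\beta,
\end{equation}
where $f\le\beta$ runs over the inequalities of the copy and $K=(L+2)B$. The objective $-\gamma_h$ is placed before the other two objectives of the stage.

Let $Q'$ be the resulting polyhedron, with the objectives listed stage by stage. Let $y$ be the output of stage $H$. We obtain $Q$ from $Q'$ by adding a variable $w$, the inequalities $w\le0$ and $w+y_j\le0$ for $j\in[p]$, and the last objective $w$.

\begin{lemma}\label{l-compose}
For small $\varepsilon$, the number of top vertices of $Q$ is at least the product of the numbers of branches found above for the $H$ stages.
\end{lemma}

\begin{proof}
We treat the stages of Lemma \ref{l-stage}. For plain stages, ignore the pools and the $\gamma_h$. In this proof, asymptotic notation refers to $\varepsilon\to0$ with everything else fixed.

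Choose a branch $\bq_h$ of each stage $h$, with affine space $E_h$. Going forward through a block, these choices determine the set $S_h$ of pool variables selected before stage $h$, and the variables that stage $h$ selects in its copy for $S_h$. Every pool variable is selected exactly once.

For $y\in\RR^p$ we define a point $\bq(y)$ by going backward. Stage $H$ gets the point of $\varepsilon^HE_H$ with output $y$. Stage $H-1$ gets the point of $\varepsilon^{H-1}E_{H-1}$ whose output is the input of stage $H$, and so on. Each pool variable gets its value from the stage that selects it, and $\gamma_h=x(S_h)$. The map $y\mapsto\bq(y)$ is affine and injective.

Let $\|y\|\le\varepsilon^{H+1}$. By backward induction, the input and the other variables of the copy for $S_h$ have the values
\begin{equation}\label{e-scale}
\varepsilon^h\bq_h+O(\varepsilon^{h+1}).
\end{equation}
In particular, by (a), the variables in $S_h$ are positive and of order at least $\varepsilon^{h-1}$.

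We check that $\bq(y)\in Q'$. For $S=S_h$, the term $x(S)-\gamma_h$ in (\ref{e-share}) vanishes. The inequalities that are tight at $\bq_h$ hold with equality, and the others hold by (\ref{e-scale}). For $S\ne S_h$, substitute $\gamma_h=x(S_h)$ in (\ref{e-share}). The variables in $S\cap S_h$ cancel. Those in the nonempty set $S_h\setminus S$ get negative coefficients, because $K>(L+1)B$. All remaining terms, with the input taken as a whole, are $O(\varepsilon^h)$. So these inequalities hold too.

Next, $\bq(0)$ is a top point of $Q'$. Take a feasible point in its fiber that is lexicographically at least as good. Suppose that it agrees with $\bq(0)$ on the private, selected and $\gamma$ variables of all stages before $h$. Then it has the same input to stage $h$ and the same value of $x(S_h)$. The objective $-\gamma_h$ forces $\gamma_h=x(S_h)$. Property (c), applied to the copy for $S_h$, now forces agreement on the private and selected variables of stage $h$. By induction the two points are equal. It follows that $(\bq(0),0)$ is a top point of $Q$.

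Let $F$ be the smallest face of $Q'$ containing $\bq(0)$. Since a top point lies in its relative interior, $\theta$ is injective on $F$, and so $\dim F\le p$. As $F$ contains $\bq(y)$ for all small $y$, its affine hull is $\bq(\RR^p)$. The further tight equations $w=0$ and $w+y_j=0$ force $y=0$. Hence $(\bq(0),0)$ is a vertex of $Q$.

Finally, different choices of branches give different vertices, by (\ref{e-scale}) at the first stage where they differ.
\end{proof}

\paragraph{Choosing the parameters.}
We regard $\theta$ and $w$ as two further blocks, so that the system defining $Q$ is banded. By Lemma \ref{l-sim} and Observation \ref{o-top}, it remains to check the sizes and count the top vertices. Put
$$
g=\lfloor(\log m)/L^{12}\rfloor .
$$

\medskip\noindent{\it Case 1: $g=0$.}
Let $K=\lfloor\sqrt{\min\{m/d,d\}}/L^2\rfloor$, so that $\Phi(d,m)\le((K+1)L^8)^d$. If $K<3$, the required number of vertices is at most $1$ for large $C$, and the negative orthant will do.

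Otherwise we use plain stages, where $\lambda_1,\ldots,\lambda_M$ are the distinct fractions with numerator and denominator in $[K]$. The sum of $q^{-2}$ over all primes $q$ is less than $1/2$, so $M\ge K^2/2$ and $M-1\ge K^2/3$. After clearing denominators in (\ref{e-plain}), the system is $(2,K)$-banded. Lemma \ref{l-sim} applies with $H=d/2-O(d/L)$ stages, and gives at most $K^2H+2+d\le m$ rows. Since $d^{d/L}\le2^d$, the number of top vertices is at least
$$
(K^2/3)^H\ge 2^{-O(d)}K^d\ge\Phi(d,m)/L^{O(d)}.
$$

\medskip\noindent{\it Case 2: $g\ge1$.}
We use the stages of Lemma \ref{l-stage} with $p=s-1$, with $R=\lceil(gL)^{1/s}\rceil$, and with a prime $B$ such that
$$
\sqrt{d/g}\,/L^3\le B\le2\sqrt{d/g}\,/L^3 .
$$
The assumption $\log m\le d^{s/(s+4)}$ gives $g^{1/2+2/s}\le\sqrt d/L^6$. Since $R^2\le4Lg^{2/s}$, for large $d$ we have
$$
B\ge L^3g^{2/s}\ge140pLR^2,
$$
as Lemma \ref{l-stage} requires. The system is $(r,K)$-banded with $r=g(L+p+3)$ and $K=(L+2)B$, so $rK^2=O(d/L^3)$. We take as many blocks as fit into $d-d/L$ variables. Then $d-O(d/L)$ of the variables are pool variables. Lemma \ref{l-sim} applies, and the number of rows is at most
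$$
d(2K+1)^{2r}+d\le 2^{O(gL^2)}\le m.
$$
In Lemma \ref{l-compose}, each block contributes the factor
$$
\frac{(gL)!}{(L!)^g}\,(B^L-1)^g\ge(gB/6)^{gL}.
$$
Since $\sqrt{d\log m}/(2L^9)\le gB\le d$, the number of top vertices is at least
$$
(gB/6)^{d-O(d/L)}\ge(d\log m)^{d/2}/L^{O(d)}\ge\Phi(d,m)/L^{O(d)}.
$$
Theorem \ref{t-shadow} follows.

\section{Proof of Theorem \ref{t-path}}\label{s4}

Again let $g=\lfloor(\log m)/L^{12}\rfloor$. If $g=0$, we use Case 1 above. There $p=1$, so Observation \ref{o-top} supplies the path. Assume now that $g\ge1$, and put
$$
k=\lfloor\sqrt{d/g}\,/L^3\rfloor,\qquad M=gk,\qquad n=\lfloor d-3d/L\rfloor .
$$
Since $\log m\le d$, we have $k\ge L^3$. We first find a long path in an arrangement of hyperplanes, and then lift the arrangement to a polyhedron.

Let $x_n$ run through $[0,M^{n-1}]$, and define
$$
x_j=\dist\bigl(x_{j+1},\,2M^{j-1}\ZZ\bigr)\qquad(j=n-1,\ldots,1).
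$$
Then $x_j\in[0,M^{j-1}]$. As a function of $x_{j+1}$, the coordinate $x_j$ has $M$ linear pieces, each lying in a hyperplane of the form $x_{j+1}\pm x_j=\text{const}$. Consider the arrangement of all these $M(n-1)$ hyperplanes in $\RR^n$.

Between consecutive integer values of $x_n$, our curve is a segment. This segment lies in $n-1$ of the hyperplanes with independent normals, and hence on a line of the arrangement. At each interior integer value the coordinate $x_1$ reverses its direction, so the curve passes to another such line, at a vertex of the arrangement. We obtain a path along edges of the arrangement with at least $M^{n-1}-1$ vertices, on which $x_n$ strictly increases.

Split the indices $j$ into blocks of $gL$ consecutive indices; the last block may be shorter. Distribute the hyperplanes belonging to each block among $g$ groups, so that each group receives $k$ of the $M$ hyperplanes of each index $j<n$ of the block. Write the hyperplanes as $\ell(x)=0$, where $\ell(x)=x_{j+1}\pm x_j-\text{const}$. For each group $G$ introduce a variable $\gamma_G$, and let $Q$ be defined by
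$$
\sum_{\ell\in J}\ell(x)\le\gamma_G\qquad\text{for all groups $G$ and all }J\subseteq G.
$$
Lift each $x\in\RR^n$ to $Q$ by setting $\gamma_G=\sum_{\ell\in G}\max\{0,\ell(x)\}$. At the lift of $x$, the inequality for $J$ is tight exactly when $J$ contains all members of $G$ that are positive at $x$ and none that are negative. A point of $Q$ makes all these inequalities tight exactly when it is the lift of a point in the smallest closed face of the arrangement that contains $x$. So vertices and edges of the arrangement lift to vertices and edges of $Q$, and our path lifts to a monotone path.

The system is $(g(L+1),2k)$-banded, it has at most $n+n/L+g\le d-d/L$ variables, and $g(L+1)(2k)^2=O(d/L^3)$. By Lemma \ref{l-sim}, $Q$ is isomorphic to a face of a polyhedron $P(A,b)\subseteq\RR^d$ whose $0,1$-matrix has at most $2^{O(gL^2)}\le m$ rows. The path has at least
$$
M^{n-1}-1\ge(d\log m)^{d/2}/L^{O(d)}\ge\Phi(d,m)/L^{O(d)}
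$$
vertices. Theorem \ref{t-path} follows.

\bigskip

Both lower bounds also hold for packing polytopes $\{x\ge0:Ax\le b\}$. Translate $P(A,b)$ so that all its vertices are positive, and add the constraints $x\ge0$. The result is bounded, because $A$ has no zero column. All vertices and bounded edges of $P(A,b)$ survive, and a vertex that was the unique maximizer of a linear function remains so.

\end{document}
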